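# Lower Bounds for Feature Selection under a Mismatched Bregman Distance

Claude

*Autonomous unpublished manuscript*

**Abstract —** Suppose that a target is described exactly by $s$ binary features under one separable Bregman distance, and is fitted under another using conjunctions of those features. We ask how many conjunctions any selection rule needs, for the worst target and distribution on histories, to reduce the distance to a fixed fraction $\theta\in(0,1)$ of its initial value. The answer is governed by constants $1=R_0\ge R_1\ge\cdots$ arising from an approximation problem in one variable. It is $\Theta(s^d)$ when $R_d\le\theta<R_{d-1}$, and under a growth condition it is $2^{\Theta(s)}$ when $\theta<\lim R_d$. The condition holds for Csiszár's scale-invariant distances on unnormalized measures, with distinct indices $\alpha,\beta\le1$ for the target and the fit. For these, polynomially many conjunctions reach every $\theta$ exactly when $(1-\beta)/(1-\alpha)$ is a positive integer. If one of the two is the I-divergence, removing even one percent of the distance can take exponentially many.

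## 1 Introduction

Lafferty, Della Pietra and Della Pietra [8] proposed a learning scheme that adds features one at a time so as to reduce a Bregman distance, and suggested forming new features as conjunctions of old ones. The distance is the counterpart of the impurity function of a decision tree [1]. For a tree, the impurity function influences which partition is found, but not what a given partition can represent. For overlapping features the distance also determines the model family. This paper asks how far better feature selection can make up for a poor choice of distance.

We assume that the target is an exact model with $s$ binary features for a distance $B_f$, and that the learner works with a distance $B_g$. The learner knows the target and may choose any conjunctions of its features and their negations. One strategy is to apply a fixed polynomial of degree $d$ to the target's linear score and expand. This uses $O(s^d)$ conjunctions and leaves at most a fraction $R_d$ of the initial distance.

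Our main result is that in the worst case over targets and history distributions, this strategy is optimal up to constant factors. Reaching any fixed fraction below $R_d$ takes $\Omega(s^{d+1})$ conjunctions. Under a growth condition, the sequence $R_d$ becomes constant and going below its last value takes $2^{\Omega(s)}$ conjunctions, while the complete tree has only $2^s$ leaves. These bounds apply to the greedy rule of [8] with conjunctions as candidates, and to any replacement for it.

We then analyze the constants for the scale-invariant family $f_\alpha$, $\alpha\le1$, of [3, 8]. For example, let an $f_{3/5}$ target be fitted under the Itakura-Saito distortion. Removing 40% of the distortion takes $\Theta(s)$ conjunctions in the worst case, removing 80% takes $\Theta(s^2)$, and removing 81% takes $2^{\Theta(s)}$.

The closest lower bounds we know are those of Daniely, Linial and Shalev-Shwartz [4] for learning large-margin halfspaces by minimizing a convex loss over a fixed feature space. They too reduce to polynomials in one variable, and use points of small weight to keep those polynomials flat. Their bounds concern the order of growth of an approximation ratio for classification error. Ours locate exact thresholds, and allow the conjunctions to depend on the target. Polynomial approximation of a link is a familiar source of upper bounds [10], and activation functions for multilayer networks are compared in [5]. Gollakota et al. [6] handle an unknown Lipschitz link by calibration, which goes outside the families considered here.

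The proofs use a construction of Sherstov [12], the symmetrization of Minsky and Papert [9], and the idea of converting degree bounds into size bounds by random restriction, as in [7, 2]. The characterization by the constants $R_d$, and their evaluation, appear to be new.

## 2 Models and Features

Fix an open interval $J$ and a default value $q_0\in J$. A *generator* is a strictly convex $C^1$ function $f$ on $J$ with $f'(q_0)=0$. Its derivative maps $J$ homeomorphically onto an open interval $I_f$ containing $0$, and its Bregman distance is

$$B_f(t,q)=f(t)-f(q)-f'(q)(t-q).$$

Taking $J=(0,\infty)$ gives the unnormalized measures of [8, Section 5]. Taking $J=(0,1)$ gives conditional distributions on two classes. Throughout, $f$ and $g$ are generators on $J$, and a history is identified with the values of its $s$ binary features.

A *target* consists of a distribution $\pi$ on $\{0,1\}^s$, with support $X$, and a function $p:X\to J$ of the form

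$$f'(p(x))=\lambda_0+\lambda_1x_1+\cdots+\lambda_sx_s.$$

For a finite set $A$ of real functions on $\{0,1\}^s$, let $\mathcal Q_g(A)$ consist of the functions $q:X\to J$ for which $g'(q)$ agrees on $X$ with a linear combination of $A$. Put

$$\bar B_g(p,q)=\sum_{x\in X}\pi(x)B_g(p(x),q(x)).$$

A *conjunction* is a product, possibly empty, of literals $x_i$ or $1-x_i$ in distinct variables.

**Definition 1** *The set $A$ achieves $\theta$ on a target if*

$$\inf_{q\in\mathcal Q_g(A)}\bar B_g(p,q)\le\theta\,\bar B_g(p,q_0).$$

*Let $n(s,\theta)$ be the least $n$ such that on every target, some set of at most $n$ conjunctions achieves $\theta$. Let $n^\circ(s,\theta)$ be the least size of a single set of arbitrary real functions that achieves $\theta$ on every target.*

Both quantities are at most $2^s$. Both are nondecreasing in $s$, since extra features can be held at zero. Constants in asymptotic notation may depend on $f$, $g$ and $\theta$.

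We work with the scores $u=f'(t)$ and $v=g'(q)$. Define

$$\ell(u,v)=B_g(t,q)=g(t)+g^*(v)-tv,$$

where $g^*(v)=\sup_{\xi\in J}(\xi v-g(\xi))$. This function is continuous and nonnegative on $I_f\times I_g$, and convex in $v$. Moreover $\ell(u,0)>0$ for $u\ne0$.

Two further properties will be needed. Taking $\xi=t\pm\delta$ in the supremum, with $\delta$ small, shows that for each compact $E\subset I_f$,

$$|v|\le C_E\,(1+\ell(u,v))\qquad(u\in E,\ v\in I_g).\tag{1}$$

Also, for $0<\eta<1$, multiplication by $1-\eta$ maps the closure of $I_g$ into $I_g$, and convexity gives

$$\ell(u,(1-\eta)v)\le\ell(u,v)+\eta\,\ell(u,0)\qquad(v\in I_g).\tag{2}$$

## 3 The Scalar Problem

**Definition 2** *A real polynomial $V$ is $\theta$-good on $U\subset I_f$ if $V(U)\subset I_g$ and*

$$\ell(u,V(u))\le\theta\,\ell(u,0)\qquad\text{for all }u\in U.$$

*Let $R_d$ be the infimum of the $\theta$ for which some polynomial of degree at most $d$ is $\theta$-good on $I_f$, and let $R_\infty=\lim_dR_d$.*

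*The pair $(f,g)$ is tame if $I_f$ contains one of the half-lines $[0,\infty)$, $(-\infty,0]$, and there are a constant $C$ and an integer $M\ge0$ such that for $u$ on that half-line,*

$$\ell(u,v)\le\ell(u,0)\quad\Longrightarrow\quad|v|\le C(1+|u|)^M.$$

A polynomial that is good on $I_f$ vanishes at $0$, so $R_0=1$. For a tame pair, a polynomial that is $1$-good on $I_f$ has degree at most $M$, so $R_\infty=R_M$.

**Lemma 3** *The $\sum_{i\le d}\binom si$ conjunctions of at most $d$ unnegated features achieve $R_d$ on every target.*

*Proof:* If $V$ has degree at most $d$, then $V(\lambda_0+\sum_i\lambda_ix_i)$ lies in the span of these conjunctions. Average the inequality of Definition 2 over $\pi$, and take the infimum over $V$. □

For the converse we need a finite distribution that defeats all polynomials of a given degree at once.

**Definition 4** *A $(d,\theta)$-obstruction is a finite arithmetic progression $U\subset I_f\setminus\{0\}$, with an everywhere positive probability distribution $\nu$ on it, such that*

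$$\sum_{u\in U}\nu(u)\,\ell(u,V(u))\ge\theta\sum_{u\in U}\nu(u)\,\ell(u,0)\tag{3}$$

*for every polynomial $V$ of degree at most $d$ with $V(U)\subset I_g$.*

**Lemma 5** *Let $\theta>0$.*

1. *If $\theta<R_d$, there is a $(d,\theta)$-obstruction.*
2. *If the pair is tame and $\theta<R_\infty$, then for all large $k$ there is a $(k,\theta)$-obstruction with at most $2k^4$ points.*

*Proof:* Choose $\theta_1$ strictly between $\theta$ and $R_d$ in part 1, and strictly between $\theta$ and $R_\infty$ in part 2. Consider the progressions

$$U_k=\{(i+\tfrac12)/k:i\in\mathbf Z\}\cap I_f\cap[-k^3,k^3],$$

which have at most $2k^4$ points. We claim that for large $k$, no polynomial of degree at most $d$ (in part 1) or at most $k$ (in part 2) is $\theta_1$-good on $U_k$. Suppose that such a polynomial $V_k$ exists for infinitely many $k$.

In part 1, (1) bounds $V_k$ at $d+1$ points of $U_k$ that converge to distinct points of $I_f$. By Lagrange interpolation its coefficients are bounded. A subsequence therefore converges, uniformly on compact sets, to a polynomial $V$ of degree at most $d$.

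In part 2, suppose that the half-line is $[0,\infty)$; the other case is symmetric. Let $\|\cdot\|$ be the maximum norm on $[0,k^3]$. Markov's inequality for polynomials gives $\|P'\|\le(2/k)\|P\|$ whenever $\deg P\le k$. Every point of $[0,k^3]$ is within $1/(2k)$ of a positive point of $U_k$, so

$$\|V_k\|\le C(1+k^3)^M+k^{-2}\|V_k\|.$$

Hence $\|V_k\|\le C'k^{3M}$ for $k\ge2$, and

$$|V_k^{(i)}(0)|\le C'\,2^i\,k^{3M-i}.$$

The terms of $V_k(u)$ of degree greater than $3M$ thus contribute at most $C'e^{2|u|}/k$, for every real $u$. The argument of part 1 applies to the remaining terms. So again a subsequence converges, uniformly on compact sets, to a polynomial $V$.

In either case, given $u\in I_f$, choose $u_k\in U_k$ tending to $u$. Then $V_k(u_k)\to V(u)$ along the subsequence. By (2) and continuity, $(1-\eta)V$ is $(\theta_1+\eta)$-good on $I_f$. For small $\eta$ this contradicts the choice of $\theta_1$, which proves the claim.

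Now fix $U=U_k$ with $k$ large. Consider the vectors $z\in\mathbf R^U$ such that

$$z_u\ge\ell(u,V(u))-\theta_1\ell(u,0)\qquad(u\in U)$$

for some $V$ of the permitted degree with $V(U)\subset I_g$. They form a nonempty convex set, which by the claim misses the open negative orthant. A separating hyperplane gives a probability distribution $\nu$ satisfying (3) with $\theta_1$ in place of $\theta$. Since $\ell\ge0$ and $\ell(u,0)>0$ on $U$, mixing $\nu$ with a sufficiently small amount of the uniform distribution gives an everywhere positive distribution satisfying (3). □

## 4 Selecting Conjunctions

**Theorem 6** *Let $0<\theta<1$ and $d\ge1$.*

1. *If $\theta<R_{d-1}$, then $n(s,\theta)=\Omega(s^d)$. If also $\theta\ge R_d$, then $n(s,\theta)=\Theta(s^d)$.*
2. *If the pair is tame and $\theta<R_\infty$, then $2^{cs}\le n(s,\theta)\le2^s$ for all large $s$, where $c>0$ is an absolute constant.*

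For a tame pair this covers every $\theta\in(0,1)$. The plan is to encode an obstruction in a target in such a way that a short list of conjunctions behaves, after averaging, like a low-degree polynomial in the score. We use the following published result.

**Theorem 7 (Sherstov [12, Theorem 4.3])** *There is an absolute constant $c_0>0$ with the following property. Let $h\ge1$ be an integer and $m=2^{\lfloor c_0h\rfloor+1}$. There are integers $w_1,\ldots,w_h\in[0,m)$ and, for each integer $a$, a distribution on*

$$\{z\in\{0,1\}^h:w\cdot z\equiv a\pmod m\},$$

*such that each polynomial of degree at most $\lfloor c_0h\rfloor$ has the same mean under all of these distributions.*

Put $C_0=2\lceil1/c_0\rceil$, and write $|z|$ for the number of ones in $z$. The next lemma is the reduction to one variable from [12, Section 5], in the form that we need.

**Lemma 8** *Let $D\ge1$ and $N=C_0D$. There are a linear form $L$ on $\{0,1\}^N$ and distributions $\mu_a$ on $\{L=a\}$, for integers $0\le a<2^D$, such that whenever $\deg P\le d\le D$, the mean of $P$ under $\mu_a$ is a polynomial in $a$ of degree at most $d$.*

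*Proof:* Apply Theorem 7 with $h=N/2$, and set $L(z,z')=w\cdot z-m|z'|$ for $z,z'\in\{0,1\}^h$. To sample from $\mu_a$, first draw $z$ from the distribution belonging to $a$. Then $\tau=(w\cdot z-a)/m$ is an integer in $[0,h]$, and we draw $z'$ uniformly subject to $|z'|=\tau$.

A product of $i$ distinct bits of $z'$ has conditional mean $\binom\tau i/\binom hi$, which is a polynomial of degree $i$ in $(z,a)$. Hence the conditional mean of $P$ given $z$ is $\sum_{j\le d}a^jP_j(z)$, for fixed polynomials $P_j$ of degree at most $d-j$. The mean of each $P_j$ does not depend on $a$. □

We next replace each of these $N$ bits by a block of $2b+1$ features, where $b\ge1$. For $x=(x^1,\ldots,x^N)$ put $y_i(x)=|x^i|-b$. A random restriction $\sigma$ acts independently on each block. It leaves one uniformly chosen position free, and fixes the others to a uniformly chosen string with $b$ ones. Let $x_\sigma(y)$ be the history obtained by giving the free bits the values $y\in\{0,1\}^N$. Then $y(x_\sigma(y))=y$.

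**Lemma 9** *For any conjunction $\phi$, the probability that $\phi(x_\sigma(y))$ has degree greater than $d$ in $y$ is at most $2^N(3/b)^{d+1}$.*

*Proof:* Factor $\phi=\prod_i\phi_i$ over the blocks, and suppose that $\phi_i$ has $w\ge1$ literals. For $\phi_i$ to depend on the free bit, the free position must be one of its $w$ positions, and some value of that bit must satisfy $\phi_i$.

Fix the value of the free bit. The block is then a uniform string of weight $b$ or $b+1$, according to this value. Given the string, the free position is uniform among $b+1$ positions. The numbers $c_l=\binom l{\lfloor l/2\rfloor}$ satisfy $c_{l-1}/c_l=\lceil l/2\rceil/l$, which is at most $2/3$ for $l\ge2$. So the string satisfies $\phi_i$ with probability at most $c_{2b+1-w}/c_{2b+1}\le(2/3)^{w-1}$. Therefore $\phi_i$ depends on the free bit with probability at most

$$\frac{2w(2/3)^{w-1}}{b+1}\le\frac8{3(b+1)}<\frac3b.$$

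Degree greater than $d$ requires this to happen in $d+1$ blocks. The blocks are independent, and there are at most $2^N$ sets of them. □

**Lemma 10** *Let $0<\theta<\theta'$, let $D\ge\max(d,1)$, and put $N=C_0D$. If there is a $(d,\theta')$-obstruction with at most $2^D$ points, then for every $b\ge1$,*

$$n\big((2b+1)N,\theta\big)\ge(1-\theta/\theta')\,2^{-N}(b/3)^{d+1}.$$

*Proof:* Write the points of the obstruction as $u_a=u_0+a\delta$, for $0\le a<|U|$. Draw $u_a$ from $\nu$, then $y$ from $\mu_a$, and independently draw $\sigma$. Let $\pi$ be the law of $x_\sigma(y)$, and define the target by

$$f'(p(x))=u_0+\delta L(y(x)).$$

The right side is affine in $x$ and equals $u_a$ at the sampled history. In particular $\bar B_g(p,q_0)=\sum_a\nu(u_a)\ell(u_a,0)>0$.

Let $A$ be a set of $n$ conjunctions, let $q\in\mathcal Q_g(A)$, and let $v$ be a linear combination of $A$ that equals $g'(q)$ on $X$. Call $\sigma$ *successful* if it reduces every member of $A$ to degree at most $d$. For such a $\sigma$, Lemma 8 gives a polynomial $V_\sigma$ of degree at most $d$ with

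$$V_\sigma(u_a)=\mathbf E_{y\sim\mu_a}\,v(x_\sigma(y)).$$

These values lie in $I_g$, because $\nu$ is positive and so every history in the average belongs to $X$. By Jensen's inequality and (3),

$$\begin{aligned}\sum_a\nu(u_a)\,\mathbf E_{y\sim\mu_a}\ell\big(u_a,v(x_\sigma(y))\big)&\ge\sum_a\nu(u_a)\,\ell(u_a,V_\sigma(u_a))\\&\ge\theta'\bar B_g(p,q_0).\end{aligned}$$

The mean of the left side over $\sigma$ is $\bar B_g(p,q)$, and unsuccessful restrictions contribute a nonnegative amount. Lemma 9 now gives

$$\bar B_g(p,q)\ge\big(1-n2^N(3/b)^{d+1}\big)\,\theta'\bar B_g(p,q_0).$$

If $A$ achieves $\theta$, the stated bound on $n$ follows. □

*Proof of Theorem 6:* The upper bounds are Lemma 3 and the trivial bound $2^s$.

For part 1, choose $\theta<\theta'<R_{d-1}$ and take a $(d-1,\theta')$-obstruction from Lemma 5. Fix $D$ large enough for Lemma 10, and let $b$ be the largest integer with $(2b+1)N\le s$. This gives $n(s,\theta)=\Omega(s^d)$.

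For part 2, choose $\theta<\theta'<R_\infty$, and put

$$b=3\cdot2^{C_0+1},\qquad k=\Big\lfloor\frac s{(2b+1)C_0}\Big\rfloor.$$

For large $s$, Lemma 5 gives a $(k,\theta')$-obstruction with at most $2k^4\le2^k$ points. Lemma 10 with $d=D=k$ gives $n(s,\theta)\ge(1-\theta/\theta')2^k$. Since $b$ and $C_0$ are absolute constants, the theorem follows. □

## 5 Arbitrary Features

If arbitrary features could be chosen after seeing the target, the single feature $g'(p)$ would suffice. If they are fixed in advance, as in the finite-dimensional model of [4], the threshold $R_\infty$ reappears.

**Theorem 11** *If $0<\theta<R_{d-1}$, then $n^\circ(s,\theta)=\Omega(s^{d/2})$. Consequently $n^\circ(s,\theta)$ is bounded by a polynomial in $s$ when $\theta>R_\infty$, and grows faster than every polynomial when $0<\theta<R_\infty$.*

No tameness is needed here, but we do not close the gap between the exponents $d/2$ and $d$. The selection of one coordinate from each block in the proof is borrowed from the pattern matrix method [11].

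*Proof:* Choose $\theta<\theta'<R_{d-1}$ and a $(d-1,\theta')$-obstruction with points $u_0<\cdots<u_N$. Put $K=\sum_a\nu(u_a)\ell(u_a,0)$. By monotonicity it suffices to treat $s=Nb$. Suppose that along some sequence $b\to\infty$, a space $H$ of dimension $n=o(b^{d/2})$ achieves $\theta$ on every target. Fix $0<\eta<1$. Norms and expectations refer to the uniform distribution, and the constants $C_1,C_2$ below do not depend on $b$ or $\eta$.

Divide the coordinates into $N$ blocks of size $b$. For a set $T$ containing one coordinate from each block, define a target by

$$f'(p(x))=u_{|x_T|},\qquad\pi(x)=2^{-s}\omega(x_T),\qquad\omega(y)=2^N\nu(u_{|y|})\Big/\binom N{|y|}.$$

Its initial distance is $K$. The *loss* of an $I_g$-valued function $v$ is $\mathbf E\,\omega(x_T)\ell(u_{|x_T|},v(x))$.

By Auerbach's lemma, $H$ has a basis $\phi_1,\ldots,\phi_n$ with $\|\phi_i\|_1=1$, in which every coefficient of any $v\in H$ has absolute value at most $\|v\|_1$. The set $G=\{\sum_i|\phi_i|\le n/\eta\}$ has measure at least $1-\eta$. Let $\Pi$ be the orthogonal projection onto $\{v1_G:v\in H\}$.

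The characters $\chi_S(x)=(-1)^{|x_S|}$ satisfy $\sum_S\|\Pi\chi_S\|_2^2\le n$. A set $S$ of size at least $d$ lies in a uniformly random $T$ with probability at most $b^{-d}$. We may therefore fix $T$ with

$$\sum_{S\subset T,\ |S|\ge d}\|\Pi\chi_S\|_2^2\le nb^{-d}.$$

For this target choose an $I_g$-valued $v\in H$ with loss at most $(\theta+\eta)K$. Since $\omega$ is bounded below, (1) gives $\|v\|_1\le C_1$. The function $w=v1_G$ is also $I_g$-valued, and since $\omega$ is bounded above its loss is at most $\theta K+C_2\eta$. Moreover $\|w\|_2^2\le\|w\|_\infty\|w\|_1\le C_1^2n/\eta$. As $\langle w,\chi_S\rangle=\langle w,\Pi\chi_S\rangle$,

$$\sum_{S\subset T,\ |S|\ge d}\langle w,\chi_S\rangle^2\le\frac{C_1^2n^2}{\eta\,b^d}\longrightarrow0.$$

Let $\bar w(y)=\mathbf E[w\mid x_T=y]$. This function on $\{0,1\}^N$ is bounded by $2^NC_1$, and by Jensen's inequality its loss is at most that of $w$. The last display says that its Fourier coefficients of degree at least $d$ tend to zero. Along a subsequence it therefore converges to a polynomial $P$ of degree less than $d$, with values in the closure of $I_g$.

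By (2) and continuity, $(1-\eta)P$ has loss at most $\theta K+(C_2+K)\eta$. Average it over each level $|y|=a$, as in Lemma 8. This gives a polynomial in $u_a$ of degree less than $d$, with values in $I_g$ and no greater loss. For small $\eta$ this contradicts (3). The last sentence of the theorem follows from this bound and Lemma 3. □

## 6 The Scale-Invariant Family

Now let $J=(0,\infty)$ and $q_0=1$. For $\alpha\le1$ define $f_\alpha$ by $f_\alpha''(t)=t^{\alpha-2}$ and $f_\alpha(1)=f'_\alpha(1)=0$. Up to positive factors this is the family of [3, 8]. Writing $B_\beta$ for $B_{f_\beta}$, we have the I-divergence and the Itakura-Saito distortion

$$B_1(t,q)=t\log\frac tq-t+q,\qquad B_0(t,q)=\frac tq-\log\frac tq-1,$$

and otherwise

$$B_\beta(t,q)=\frac{tq^{\beta-1}}{1-\beta}+\frac{q^\beta}\beta-\frac{t^\beta}{\beta(1-\beta)}.\tag{4}$$

**Theorem 12** *Let $f=f_\alpha$ and $g=f_\beta$, with distinct $\alpha,\beta\le1$. The pair is tame. If $\alpha=1$ or $\beta=1$, then $R_\infty=1$. Otherwise put $\rho=(1-\beta)/(1-\alpha)$. Then $R_\infty=0$ if and only if $\rho$ is an integer, and the following hold.*

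1. *If $\beta<0$, then $R_d=0$ when $\rho$ is an integer and $d\ge\rho$, and $R_d=1$ in all other cases.*
2. *If $\beta=0$, then $R_d=1-\min(d,\lfloor\rho\rfloor)/\rho$.*
3. *If $0<\beta<1$, then $R_\infty=R_{\lfloor1/(1-\alpha)\rfloor}$. This equals $1$ for $\alpha<0$, equals $\beta$ for $\alpha=0$, and is less than $1$ for $0<\alpha<1$.*

We have no closed form when both indices lie in $(0,1)$ and $\rho$ is not an integer. Table 1 gives the values for three of the distances illustrated in [8].

| Target | Fitted with $B_0$ | Fitted with $B_{1/2}$ | Fitted with $B_1$ |
|---|---|---|---|
| $f_0$ | $0$ | $1/2$ | $1$ |
| $f_{1/2}$ | $0$ | $0$ | $1$ |
| $f_1$ | $1$ | $1$ | $0$ |

Table 1: The fraction $R_\infty$ of the initial distance that subexponentially many conjunctions cannot remove in the worst case.

*Proof:* We first check tameness. Suppose that $B_\beta(t,q)\le B_\beta(t,1)$, and recall that

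$$B_\beta(t,q)=\int_q^t(t-\xi)g''(\xi)\,d\xi$$

increases strictly as $q$ moves away from $t$.

If $\alpha=1$, use the half-line $u\ge0$, where $t\ge1$. Then $q\ge1$, so $0\le g'(q)<1/(1-\beta)$. The pair is tame with $M=0$, and hence $R_\infty=R_0=1$.

If $\alpha<1$, use the half-line $u\le0$, where $t\le1$. Then $q\le1$ and $B_\beta(t,1)\le|g'(t)|$. If $q<t/2$, we also have $B_\beta(t,q)\ge\frac t2\big(g'(t/2)-g'(q)\big)$. In every case

$$|g'(q)|\le|g'(t/2)|+2|g'(t)|/t.$$

This is at most a constant times a power of $1/t=(1+(1-\alpha)|u|)^{1/(1-\alpha)}$, so the pair is tame.

For a given polynomial $V$, define $q$ by $g'(q)=V(f'(t))$ and put $r(t)=B_\beta(t,q)/B_\beta(t,1)$. Suppose that $\beta=1$, and let $t\to\infty$. Then $f'(t)$ has a finite limit, so $q$ has a finite positive limit and $r(t)\to1$. Thus $R_\infty=1$.

From now on $\alpha,\beta<1$. The quantities $z=t^{\alpha-1}$ and $q^{\beta-1}$ are affine functions of $u$ and $v$ respectively. So the polynomials $V:I_f\to I_g$ correspond, with the same degree, to the polynomials $W$ that are positive on $(0,\infty)$, through $q^{\beta-1}=W(z)$. If $W$ has degree $k$, then

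$$q\sim\gamma\,t^{k/\rho}\qquad(t\to0)\tag{5}$$

for some $\gamma>0$. The choice $W=z^k$ gives exactly $q=t^{k/\rho}$. In particular $R_\rho=0$ when $\rho$ is an integer.

Conversely, suppose that $R_\infty=R_M=0$. Then there are polynomials $W$ of degree at most $M$ along which $B_\beta(t,q)\to0$ for each $t$. They converge pointwise to $z^\rho$, which must therefore be a polynomial. So $\rho$ is an integer.

*Part 1.* We have $r(t)=B_\beta(1,q/t)/B_\beta(1,1/t)$. For $\beta<0$, (4) shows that $B_\beta(1,\xi)$ has a finite positive limit as $\xi\to\infty$, and tends to infinity as $\xi\to0$. By (5), as $t\to0$ the ratio $r(t)$ tends to $1$ if $k<\rho$, and to infinity if $k>\rho$. Only a polynomial of degree exactly $\rho$ can therefore be $\theta$-good with $\theta<1$.

*Part 2.* Here $B_0(t,q)=\psi(\log(t/q))$, where $\psi(y)=e^y-1-y$. By (5), as $t\to0$ the ratio $r(t)$ tends to $1-k/\rho$ if $k\le\rho$, and to infinity if $k>\rho$. This gives the lower bound. Convexity gives $\psi(\kappa y)\le\kappa\psi(y)$ for $0\le\kappa\le1$. So $W=z^k$ is $(1-k/\rho)$-good for each integer $0\le k\le\rho$.

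*Part 3.* As $t\to0$ we have $B_\beta(t,1)\to1/\beta$, while $tq^{\beta-1}$ is of order $t^{1-k(1-\alpha)}$. By (4), $r$ is unbounded if $k>1/(1-\alpha)$. This proves the first assertion and settles the case $\alpha<0$.

Let $\alpha\ge0$, and suppose first that $\rho\ge1$. By (4), $B_\beta(t,t^\kappa)$ is convex in $\kappa$, and it vanishes at $\kappa=1$. Hence $W=z$ is $(1-1/\rho)$-good.

If $\rho<1$, then $\alpha<\beta$, and we take $W=1-\rho+\rho z$. Since $W\ge z^\rho$, we have $q\le t$. Substituting $tq^{\beta-1}=(1-\rho)t+\rho t^\alpha$ and $q^\beta\le t^\beta$ in (4) gives

$$B_\beta(t,q)-(1-\rho)B_\beta(t,1)\le\frac\rho{1-\beta}\Big(t^\alpha-\frac\alpha\beta t^\beta-1+\frac\alpha\beta\Big)\le0,$$

where the last step is the weighted arithmetic-geometric mean inequality. Thus $R_1<1$ in both cases, and for $\alpha=0$ we obtain $R_1\le1-\rho=\beta$.

Finally, when $\alpha=0$, a good polynomial has degree at most one and satisfies $W(1)=1$. So $W=1-\kappa+\kappa z$ with $0\le\kappa\le1$. By (4),

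$$\liminf_{t\to\infty}r(t)\ge1-\kappa,\qquad\liminf_{t\to0}r(t)\ge\frac{\kappa\beta}{1-\beta}.$$

One of these two numbers is at least $\beta$, so $R_\infty=\beta$. □

The example in the introduction follows from Theorem 6 and part 2 with $\rho=5/2$, which gives $R_1=3/5$ and $R_2=R_\infty=1/5$.
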